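# METRICS DEFINED BY THE BRUNN–MINKOWSKI DEFICIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The function $F(K)=-\frac1n\log\operatorname{vol}(K)$ is convex on the convex bodies of $\mathbf R^n$, and its averaged Bregman divergence is the logarithmic deficit in the Brunn–Minkowski inequality. On coordinate boxes this is the averaged Itakura–Saito divergence, whose square root is known to be a metric. We prove that for every $n\ge2$ the $r$-th power of the deficit is a metric on convex bodies modulo translations if and only if $0<r\le 1/n$. The same range of powers governs the triangle inequality for the logarithmic anisotropic isoperimetric deficit. For $n\ge3$, the $n$-th root need not be a metric when the volume is replaced by a Lorentzian polynomial of degree $n$.

**Key words.** Metrics, Bregman divergence, Brunn–Minkowski inequality, mixed volumes

**AMS subject classifications.** 52A40, 52A39, 26D10, 94A15

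The Brunn–Minkowski inequality says that the Minkowski average of two convex bodies has at least the geometric mean of their volumes, with equality only for translates. Writing $|K|$ for the volume of $K\subset\mathbf R^n$, the deficit

$$m(K,L)=\frac1n\log\frac{|(K+L)/2|}{\sqrt{|K|\,|L|}}$$

therefore measures how different the two bodies are. It is unchanged when the same invertible affine map is applied to both. The stability theory of the inequality compares such deficits with other distances, for instance through the relative inradius [7] or the symmetric difference [8]. Here we ask whether a power of the deficit is itself a distance.

The question comes from the work of Chen, Chen and Rao [5] on the averaged Bregman divergence $m_F(x,y)=\frac12(F(x)+F(y))-F(\frac{x+y}2)$. For a smooth function of one variable with $F''>0$, they showed that no power of $m_F$ above $1/2$ is a metric, and that $\sqrt{m_F}$ is one exactly when $\log F''$ is convex. One of their main examples is $F(x)=-\log x$. If $x$ is read as the length of an interval, this $m_F$ is the deficit above for $n=1$, and their extension to vectors covers coordinate boxes in every dimension. What happens for arbitrary convex bodies?

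Later work on $m_F$ has treated Hilbert space embeddings [1], the function $-\log\det$ [13], and trace functions of matrices and operators [14, 15, 16]. In these results the metric is a square root. On the geometric side, Ruzsa's inequality $|K+M||L|\le|K+L||L+M|$ (see [11, 9]) gives $m(K,M)\le m(K,L)+m(L,M)+\log2$, but the additive constant makes it uninformative for nearby bodies. Mixed areas give a hyperbolic distance between shapes [6], and the same structure reduces our question in the plane to a theorem of Sra [13]. For the analogous energy functionals of pluripotential theory, a triangle inequality up to a multiplicative constant is known [2], along with Hölder estimates whose exponents decay exponentially in the dimension [3]. We know of no exact triangle inequality for a power of $m$ in dimension three or more.

Our main result, Theorem 2.8, is that

$$m(K,M)^{1/n}\le m(K,L)^{1/n}+m(L,M)^{1/n}$$

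for all convex bodies in $\mathbf R^n$, $n\ge2$, and that no larger power works. Along the way we prove the corresponding sharp result for the isoperimetric deficit (Theorem 2.4). The main tool is Diskant's estimate for inner parallel bodies [7]. For $n\ge3$ the Alexandrov–Fenchel inequalities among the three bodies are not enough, since they permit no power above $2^{1-n}$ (Theorem 2.9).

## 1. Preliminaries and notations

Throughout, $n\ge2$ and $n'=n/(n-1)$. A *body* is a compact convex subset of $\mathbf R^n$ with nonempty interior. We write

$$v(K)=|K|^{1/n},\qquad F(K)=-\log v(K),\qquad h(t)=\log\cosh t.$$

We use the following classical facts [12, Chapters 5 and 7]. The mixed volume $V(K_1,\dots,K_n)$ is positive and symmetric. In each argument it is monotone, translation invariant and Minkowski linear. It satisfies the Alexandrov–Fenchel inequality

$$V(K,L,K_3,\dots,K_n)^2\ge V(K,K,K_3,\dots,K_n)\,V(L,L,K_3,\dots,K_n).$$

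Let $V_j(K,L)$ be the mixed volume of $n-j$ copies of $K$ and $j$ copies of $L$, so that $|K+tL|=\sum_j\binom njV_j(K,L)t^j$. The Brunn–Minkowski inequality is $v(K+L)\ge v(K)+v(L)$, with equality exactly for homothetic bodies. The function $X\mapsto V_1(X,M)^{1/(n-1)}$ is also superadditive.

**Definition 1.1 (Deficits).** *For bodies $K,L$ put*

$$m(K,L)=m_F(K,L)=\log\frac{v(K+L)}{2\sqrt{v(K)v(L)}},\qquad w(K,L)=\frac12\log\frac{v(L)}{v(K)},$$

$$I_j(K,L)=\log\frac{V_j(K,L)}{v(K)^{n-j}v(L)^j},\qquad I=I_1.$$

Each $I_j$ is unchanged when either body is dilated, and $I_j(K,L)=I_{n-j}(L,K)$. Expanding $|K+L|$ gives

$$e^{nm}=2^{-n}\sum_{j=0}^n\binom nj e^{I_j+(2j-n)w}.\tag{1.1}$$

**Lemma 1.2.** *For any two bodies, $m\ge h(w)\ge0$, and $m=0$ exactly when they are translates. Moreover,*

$$0\le I_j\le jI,\qquad \Big(\frac12-2^{-n}\Big)I\le(n-1)\,m.\tag{1.2}$$

*Proof.* The first assertion restates the Brunn–Minkowski inequality and its equality case. By the Alexandrov–Fenchel inequality the sequence $I_j$ is concave, and $I_0=I_n=0$. Hence $\frac{n-j}{n-1}I\le I_j\le jI$ for $j\ge1$, and all $I_j$ are nonnegative. Jensen's inequality in (1.1) gives

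$$nm\ge2^{-n}\sum_{j\ge1}\binom nj I_j\ge\frac{I}{n-1}\Big(\frac n2-n2^{-n}\Big).\qquad\square$$

**1.1. Two families of bodies.** For coordinate boxes with sides $x_i$ and $y_i$,

$$m=\frac1n\sum_{i=1}^n\log\frac{x_i+y_i}{2\sqrt{x_iy_i}}=\frac1n\sum_{i=1}^n h\Big(\frac12\log\frac{y_i}{x_i}\Big).$$

The theorem of [5] for $-\log x$ states that

$$\sqrt{h(\alpha+\beta)}\le\sqrt{h(\alpha)}+\sqrt{h(\beta)}\qquad(\alpha,\beta\in\mathbf R),\tag{1.3}$$

so $\sqrt m$ satisfies the triangle inequality on coordinate boxes.

The second family consists of truncated cones. Take a compact convex set $\Delta$ of $(n-1)$-dimensional volume $n$ in the hyperplane $x_n=1$, and let

$$T_y=\bigcup_{y\le s\le1}s\Delta,\qquad 0\le y<1.$$

This body has volume $1-y^n$ and height $1-y$. Since $s\Delta+s'\Delta=(s+s')\Delta$, we have $\frac12(T_y+T_z)=T_{(y+z)/2}$ and $|T_y+tT_z|=(1+t)^n-(y+tz)^n$. Therefore

$$m(T_y,T_z)=m_f(y,z),\quad\text{where } f(y)=-\tfrac1n\log(1-y^n),\tag{1.4}$$

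$$I(T_y,T_z)=\log\frac{1-y^{n-1}z}{(1-y^n)^{1/n'}(1-z^n)^{1/n}}.\tag{1.5}$$

**1.2. Bregman divergences and isoperimetric deficits.** Differentiating $F$ along the segment from $K$ to $L$ gives its Bregman divergence,

$$B_F(L,K)=\frac{V_1(K,L)}{|K|}-1-\log\frac{v(L)}{v(K)}.$$

For equal volumes this is $e^{I(K,L)}-1$, the anisotropic isoperimetric deficit of $K$ when $L$ plays the role of the ball. In [5], $m_F$ is defined by minimizing an average of Bregman divergences over their common base point. A similar minimization proves the next lemma.

**Lemma 1.3.** *For all bodies $K,L$ and all real $\beta$,*

$$I(K+L,L)\le2m(K,L),\qquad \sqrt{m(K,e^{2\beta}L)}\le\sqrt{m(K,L)}+\sqrt{h(\beta)}.$$

*Proof.* For a body $U$ let

$$\ell_U(X)=V_1(U,X)/v(U)^{n-1}=v(X)e^{I(U,X)}.\tag{1.6}$$

This functional is monotone and Minkowski linear, and $\ell_U\ge v$ with equality at $U$. From $v(K+L)\le\ell_U(K)+\ell_U(L)$ we get

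$$m(K,L)\le\frac{I(U,K)+I(U,L)}2+h(\alpha),\qquad\alpha=\frac12\log\frac{\ell_U(L)}{\ell_U(K)},$$

with equality for $U=K+L$. The equality gives the first claim. Keep this $U$ and write $m(K,L)=a_0+h(\alpha)$, where $a_0\ge0$. The same bound gives $m(K,e^{2\beta}L)\le a_0+h(\alpha+\beta)$, and the second claim follows from (1.3). $\square$

We also need a reparametrization of $I$. For $t\ge0$ put $u(t)=(1-e^{-n't})^{1/n}\in[0,1)$, and define

$$\varphi(K,L)=\log\frac{(1-u^n)^{1/n}}{1-u},\qquad u=u(I(K,L)).\tag{1.7}$$

This is a strictly increasing function of $I(K,L)$ that vanishes with it. For $n=2$ we have $\cosh\varphi=e^I$, so $\varphi$ is the hyperbolic distance of [6].

The following estimate is due to Diskant [7]; see also [12, Section 7.2]. We recall the argument because we need the volume bound as well as the resulting inradius bound.

**Lemma 1.4.** *Let $|L|=|M|=1$, $Z=u(I(L,M))$ and $\nu=e^{I(L,M)/(n-1)}=(1-Z^n)^{-1/n}$. If $0\le\rho<\nu(1-Z)=e^{-\varphi(L,M)}$, then $L_\rho=\{x:x+\rho M\subset L\}$ is a body, and*

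$$L_\rho+\rho M\subset L,\qquad |L_\rho|\ge(\nu-\rho)^n-(\nu Z)^n.$$

*Proof.* Let $\rho_0$ be the largest $\rho$ for which $L_\rho$ is nonempty. For $\rho<\rho_0$ the set $L_\rho$ is a body, its volume is $1-n\int_0^\rho V_1(L_s,M)\,ds$, and this volume tends to $0$ as $\rho\to\rho_0$ [12, Sections 7.2 and 7.5]. Superadditivity and the inclusion $L_s+sM\subset L$ give $V_1(L_s,M)^{1/(n-1)}\le\nu-s$. Integrating,

$$|L_\rho|\ge1-\nu^n+(\nu-\rho)^n=(\nu-\rho)^n-(\nu Z)^n.$$

Letting $\rho\to\rho_0$ shows that $\rho_0\ge\nu(1-Z)$. $\square$

## 2. $n$-th root metrics

**2.1. The critical power $1/n$.** The function $f$ in (1.4) vanishes to order $n$ at the origin. This limits the power.

**Theorem 2.1 (Necessary condition).** *Let $r>1/n$, and let $d$ be $m$ or $I$. Then there are bodies with $d(K,M)^r>d(K,L)^r+d(L,M)^r$.*

*Proof.* Take $K=T_{1/2}$, $L=T_\varepsilon$ and $M=T_0$. By (1.4) and (1.5), $d(K,M)$ is a positive constant, $d(L,M)=O(\varepsilon^n)$, and

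$$d(K,M)-d(K,L)=\kappa\varepsilon+O(\varepsilon^2).$$

Here $\kappa=\frac12f'(\frac14)>0$ for $d=m$, and $\kappa=2^{1-n}$ for $d=I$. Thus $d(K,M)^r-d(K,L)^r$ is positive and of order $\varepsilon$, while $d(L,M)^r=o(\varepsilon)$. $\square$

**2.2. A relaxed inequality for the square root.** Although $\sqrt m$ is not a metric for $n\ge3$, it obeys the triangle inequality up to a factor. This settles the plane. For $n\ge4$ it will handle the triangles whose two given sides are comparable.

**Theorem 2.2.** *For all bodies $K,L,M$ in $\mathbf R^n$,*

$$\sqrt{m(K,M)}\le\sqrt{n-1}\,\Big(\sqrt{m(K,L)}+\sqrt{m(L,M)}\Big).$$

*Proof.* Scale all three bodies so that $|L|=1$. Put $J(X)=I_{n-2}(X,L)\ge0$ and

$$q(X)=V(X,X,L,\dots,L)=v(X)^2e^{J(X)}.$$

Let $\mu$ be the averaged divergence of $-\frac12\log q$. Then

$$\mu(X,X')=m(X,X')+\tfrac12J(X+X')-\tfrac14J(X)-\tfrac14J(X').\tag{2.1}$$

We first show that $\sqrt\mu$ obeys the triangle inequality on $K,L,M$. The function $Q(t)=q(t_1K+t_2L+t_3M)$ extends to a quadratic form on $\mathbf R^3$. With $e=(1,1,1)$, the Alexandrov–Fenchel inequality gives $Q(t,e)^2-Q(t)Q(e)\ge0$ for positive $t$. This expression is unchanged by adding a multiple of $e$ to $t$, so it is nonnegative for all $t$. Hence $Q$ has exactly one positive eigenvalue.

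The determinant on real symmetric $2\times2$ matrices has signature $(+,-,-)$. There is therefore a linear map $\Lambda$ into these matrices with $Q(t)=\det\Lambda t$. Since $Q>0$ on the connected set of nonzero vectors $t\ge0$, we can choose the sign of $\Lambda$ so that $\Lambda t$ is positive definite there. Sra's theorem [13] states that $\log\det\frac{A+B}2-\frac12\log\det(AB)$ is the square of a metric on positive definite matrices. This gives $\mu\ge0$ and the triangle inequality for $\sqrt\mu$.

By (2.1),

$$\begin{aligned}m(K,M)&\le\Big(\sqrt{\mu(K,L)}+\sqrt{\mu(L,M)}\Big)^2+\tfrac14J(K)+\tfrac14J(M)\\&\le\Big(\sqrt{\mu(K,L)+\tfrac14J(K)}+\sqrt{\mu(L,M)+\tfrac14J(M)}\Big)^2.\end{aligned}$$

Since $J(L)=0$, formulas (2.1) and (1.2) and Lemma 1.3 give

$$\begin{aligned}\mu(K,L)+\tfrac14J(K)&=m(K,L)+\tfrac12J(K+L)\\&\le m(K,L)+\tfrac{n-2}2I(K+L,L)\le(n-1)\,m(K,L).\end{aligned}$$

The same bound holds with $M$ in place of $K$. $\square$

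**2.3. The isoperimetric deficit.** The next lemma controls the change in either deficit when one of the two bodies is moved.

**Lemma 2.3.** *Let $K,L,M$ be bodies with $|L|=|M|$, and put $\zeta=I(L,M)$. Let $(\xi,\eta)$ be either of the pairs*

$$\big(I(K,L),\,I(K,M)\big),\qquad\big(m(K,L),\,m(K,M)\big).$$

*If $\eta\ge\zeta$, then*

$$\xi\ \ge\ \eta+\frac{\zeta}{n-1}+\log\big(1-u(\zeta)u(\eta)^{n-1}\big)\ \ge\ \eta+\frac\zeta{n-1}-n'\zeta^{1/n}\eta^{1/n'}.\tag{2.2}$$

*Proof.* Scale so that $|L|=|M|=1$, and use the notation of Lemma 1.4. We claim that in both cases

$$e^\xi\ge\rho e^\eta+v(L_\rho)\qquad\text{for }0\le\rho<\nu(1-Z).\tag{2.3}$$

For the first pair, apply the functional $\ell_K$ of (1.6) to the inclusion $L\supset\rho M+L_\rho$. For the second pair, this inclusion gives $1-\rho\ge v(L_\rho)$ and

$$K+L\supset\rho(K+M)+(1-\rho)K+L_\rho.$$

By the Brunn–Minkowski inequality,

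$$v(K+L)\ge\rho\,v(K+M)+(v(K)+1)\,v(L_\rho).$$

Dividing by $2\sqrt{v(K)}\le v(K)+1$ proves (2.3).

Put $Y=u(\eta)$, so that $Z\le Y<1$. If $Z=0$, letting $\rho\to1$ in (2.3) gives $\xi\ge\eta$, which is (2.2). Otherwise choose $\rho=\nu(1-Z/Y)$, which lies in the allowed range. Since $1-Y^n=e^{-n'\eta}$, Lemma 1.4 gives

$$v(L_\rho)\ge\frac{\nu Z}Y(1-Y^n)^{1/n}=\frac{\nu Z}Y\,e^\eta(1-Y^n).$$

Thus (2.3) yields $e^\xi\ge\nu e^\eta(1-ZY^{n-1})$, the first inequality in (2.2). The second follows from Hölder's inequality:

$$\begin{aligned}-\log(1-ZY^{n-1})=\sum_{k\ge1}\frac{Z^kY^{(n-1)k}}k&\le\Big(\sum_{k\ge1}\frac{Z^{nk}}k\Big)^{1/n}\Big(\sum_{k\ge1}\frac{Y^{nk}}k\Big)^{1/n'}\\&=(n'\zeta)^{1/n}(n'\eta)^{1/n'}.\qquad\square\end{aligned}$$

The order of the arguments matters in the next theorem, since $I$ is not symmetric for $n\ge3$.

**Theorem 2.4.** *For all bodies $K,L,M$ in $\mathbf R^n$,*

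$$\varphi(K,M)\le\varphi(K,L)+\varphi(L,M).\tag{2.4}$$

*For $r>0$, the inequality $I(K,M)^r\le I(K,L)^r+I(L,M)^r$ holds for all bodies if and only if $r\le1/n$.*

*Proof.* We may dilate the bodies to equal volumes. Let $\xi=I(K,L)$, $\eta=I(K,M)$ and $\zeta=I(L,M)$. Both inequalities are trivial if $\eta\le\zeta$, so assume $\eta>\zeta$. Put $Y=u(\eta)$ and $Z=u(\zeta)$.

By (1.5), the first inequality of (2.2) says that $I(K,L)\ge I(T_Y,T_Z)$. Hence $\varphi(K,L)\ge\varphi(T_Y,T_Z)$. Now apply Lemma 1.4 to the two truncated cones, normalized to volume one. For every $0<\rho<e^{-\varphi(K,L)}$, a translate of $\rho T_Z/v(T_Z)$ lies in $T_Y/v(T_Y)$. Comparing heights,

$$\rho\,\frac{1-Z}{(1-Z^n)^{1/n}}\le\frac{1-Y}{(1-Y^n)^{1/n}}.$$

This reads $\rho\,e^{-\varphi(L,M)}\le e^{-\varphi(K,M)}$, and (2.4) follows.

Next put $y=\eta^{1/n}$ and $z=\zeta^{1/n}$. The last expression in (2.2) equals

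$$n\int_z^y s^{n-2}(s-z)\,ds\ \ge\ n\int_z^y(s-z)^{n-1}ds=(y-z)^n.$$

This proves the inequality for $r=1/n$. Smaller powers follow because $t\mapsto t^{nr}$ is increasing and subadditive. Larger powers are excluded by Theorem 2.1. $\square$

**2.4. Sufficient condition.** We treat $n\ge4$ and $n=3$ separately.

**Lemma 2.5.** *For $n\ge4$, the function $m^{1/n}$ satisfies the triangle inequality.*

*Proof.* Let $a=m(K,L)$, $b=m(L,M)$ and $c=m(K,M)$. By symmetry assume $b\le a$. If $b=0$ then $c=a$, so assume $b>0$. Suppose that

$$c^{1/n}>a^{1/n}+b^{1/n}.\tag{2.5}$$

Put $t=(b/a)^{1/n}\le1$. If $t\ge4/9$, then

$$\frac{(1+t)^2}{1+t^2}\ge\frac{169}{97}>\sqrt3,\qquad(1+t)^{n-4}\ge\frac{n-1}3.$$

With Theorem 2.2 this gives $(1+t)^n\ge(n-1)(1+t^{n/2})^2\ge c/a$, contrary to (2.5). Hence $t<4/9$, and

$$\tau:=(b/c)^{1/n}<\frac t{1+t}<\frac4{13}.$$

Let $M_0$ be the dilate of $M$ with $|M_0|=|L|$, and let $c_0=m(K,M_0)$. Since $h(w(L,M))\le b$, Lemma 1.3 gives $\sqrt{c_0}\ge\sqrt c-\sqrt b$. As $n\ge4$, it follows that

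$$c_0\ge c\,(1-\tau^2)^2,\qquad(b/c_0)^{1/n}\le\tau(1-\tau^2)^{-1/2}.\tag{2.6}$$

Put $\zeta=I(L,M_0)=I(L,M)$. By (1.2), $\zeta\le\frac{16}7(n-1)b$. We have

$$a\ge c_0\big(1-n'(\zeta/c_0)^{1/n}\big).$$

For $c_0\ge\zeta$ this follows from Lemma 2.3, and otherwise the right side is negative. Both $n'$ and $(\frac{16}7(n-1))^{1/n}$ decrease for $n\ge4$. Their product is therefore at most $G=\frac43(\frac{48}7)^{1/4}$, and $G^2<4.7$. Since $\tau<4/13$,

$$G^2(1+\tau)^3<11<16(1-\tau).$$

Together with (2.6), this gives

$$n'(\zeta/c_0)^{1/n}\le\frac{G\tau}{\sqrt{1-\tau^2}}\le\frac{4\tau}{(1+\tau)^2}.$$

Consequently

$$a\ge c\,(1-\tau^2)^2\,\frac{(1-\tau)^2}{(1+\tau)^2}=c\,(1-\tau)^4\ge c\,(1-\tau)^n.$$

Taking $n$-th roots gives $a^{1/n}\ge c^{1/n}-b^{1/n}$, which contradicts (2.5). $\square$

These estimates are too weak in dimension three. There, however, (1.1) involves only $I(K,L)$, $I(L,K)$ and $w$. Let $g:[0,\infty)\to[0,\infty)$ be the function with $I=g(\varphi)$ determined by (1.7) for $n=3$. On $[0,\infty)^2\times\mathbf R$ define

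$$H(s_1,s_2,w)=\log\frac{e^{-3w}+3e^{g(s_1)-w}+3e^{g(s_2)+w}+e^{3w}}8.$$

**Lemma 2.6.** *The function $H$ is nonnegative, convex, and increasing in $s_1$ and $s_2$. It satisfies $H(\lambda z)\le\lambda^3H(z)$ for all $\lambda\ge1$.*

The proof is a calculation, given in Appendix A.

**Lemma 2.7.** *For $n=3$, the function $m^{1/3}$ satisfies the triangle inequality.*

*Proof.* For $0<p<1$, Lemma 2.6 gives

$$H(z+z')\le pH\Big(\frac zp\Big)+(1-p)H\Big(\frac{z'}{1-p}\Big)\le\frac{H(z)}{p^2}+\frac{H(z')}{(1-p)^2}.$$

The infimum over $p$ is $(H(z)^{1/3}+H(z')^{1/3})^3$, so $H^{1/3}$ is subadditive.

By (1.1), $3m(K,L)=H(z_{KL})$, where $z_{KL}=(\varphi(K,L),\varphi(L,K),w(K,L))$. By (2.4), the first two coordinates of $z_{KM}$ are at most those of $z_{KL}+z_{LM}$. The third coordinates are equal. Hence

$$H(z_{KM})^{1/3}\le H(z_{KL}+z_{LM})^{1/3}\le H(z_{KL})^{1/3}+H(z_{LM})^{1/3}.\qquad\square$$

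Theorem 2.2 for $n=2$ and Lemmas 2.5 and 2.7 now give the triangle inequality for $m^{1/n}$ in every dimension $n\ge2$, and hence for all smaller positive powers. Symmetry is clear, and Lemma 1.2 identifies the zeros of $m$. Combining this with Theorem 2.1, we obtain the main result.

**Theorem 2.8.** *Let $n\ge2$ and $r>0$. The function*

$$\left(\log\frac{|(K+L)/2|}{\sqrt{|K|\,|L|}}\right)^{r}$$

*is a metric on the convex bodies of $\mathbf R^n$ modulo translations if and only if $r\le1/n$.*

**Remark 2.1.** Suppose $m(K,L)\le\varepsilon$. By Lemmas 1.2 and 1.4, each body contains a translate of $\rho$ times the other, where $\rho=\rho(n,\varepsilon)>0$ tends to $1$ as $\varepsilon\to0$. Conversely, $m$ is continuous in the Hausdorff metric. Hence $m^{1/n}$ induces the Hausdorff topology on translation classes. By Blaschke's selection theorem its closed balls are compact, so it is complete.

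**2.5. Do we really need convex bodies?** Call a form of degree $n$ in three variables *strictly Lorentzian* if its coefficients are positive and each of its partial derivatives of order $n-2$ is a quadratic form of signature $(+,-,-)$. Limits of such forms are the Lorentzian polynomials of Brändén and Huh [4]. By the Alexandrov–Fenchel inequalities, they include $|x_1K+x_2L+x_3M|$.

Not every Lorentzian polynomial is a volume polynomial [10]. We show that Theorem 2.8 distinguishes the two classes for every $n\ge3$. The example imitates the repeated square roots in the estimates of [2, 3].

**Theorem 2.9.** *For each $r>2^{1-n}$ there is a strictly Lorentzian form $R$ of degree $n$ such that $m_{-\log R}^{\,r}$ violates the triangle inequality on the coordinate vectors $e_1,e_2,e_3$. In particular, this occurs for $r=1/n$ when $n\ge3$.*

*Proof.* For $0<\delta<1$ put $\delta_i=\delta^{2^{-i}}$ and $P(i,l)=2n^2i^2+\delta_i\,l^2$. Let

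$$R(x)=\sum_{i+j+l=n}\frac{n!}{i!\,j!\,l!}\big(1-\varepsilon P(i,l)\big)x_1^ix_2^jx_3^l.$$

Its coefficients are positive for small $\varepsilon>0$. Let $i+j+l=n-2$. On the plane with basis $e_1-e_2,\ e_3-e_2$, the Hessian of $\partial_1^i\partial_2^j\partial_3^lR$ is $-n!\,\varepsilon$ times the matrix of forward second differences of $P$ at $(i,l)$. The entries of that matrix satisfy

$$\Delta_i^2P\ge3n^2,\qquad\Delta_l^2P=2\delta_i,\qquad0\le\Delta_i\Delta_lP=(2l+1)(\delta_{i+1}-\delta_i)\le2n\sqrt{\delta_i}.$$

It is therefore positive definite. Thus the Hessian is negative definite on a plane and has positive entries, so $R$ is strictly Lorentzian.

As $\varepsilon\to0$, the values of $m_{-\log R}/\varepsilon$ on the pairs $(e_1,e_2)$, $(e_2,e_3)$ and $(e_1,e_3)$ tend respectively to

$$a=\frac{n^2(n^2-n)}2,\qquad b=\frac{\delta(n^2-n)}4,\qquad c=a+\frac{\delta n^2}2-2^{-n}\sum_{i=0}^{n-1}\binom ni\delta_i(n-i)^2.$$

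As $\delta\to0$ we have $a-c\sim n2^{-n}\delta^{2^{1-n}}$, whereas $b^r=O(\delta^r)$. So $a^r>b^r+c^r$ for small $\delta$. Fix such a $\delta$, and then take $\varepsilon$ small. $\square$

## Appendix A. Proof of Lemma 2.6

*Proof.* For $n=3$, formula (1.7) gives the parametrization

$$I=-\tfrac23\log(1-u^3),\qquad\varphi=I+\log(1+u+u^2),\qquad g'(\varphi)=\frac{2u^2}{1+u},$$

where $0\le u<1$. Thus $g$ is $C^1$, increasing and convex. The logarithm of a sum of exponentials is convex and increasing in each exponent, so $H$ is convex and increasing in $s_1,s_2$. Also $H\ge3h(w)\ge0$. The scaling inequality follows by integration along rays once we prove

$$E:=s_1\,\partial_{s_1}H+s_2\,\partial_{s_2}H+w\,\partial_wH\le3H.\tag{A.1}$$

We begin with a bound for $g$. On $[0,1]$ we have $\log(1+u+u^2)\le u+u^2-\frac23u^3$. Indeed, the difference vanishes at $0$ and has derivative $(u+u^2-2u^4)/(1+u+u^2)\ge0$. Using also $I\ge\frac23u^3$, we find

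$$\varphi g'(\varphi)-I=\frac{2u^2\log(1+u+u^2)-(1+u-2u^2)I}{1+u}\le\frac43u^3.$$

Moreover, $1-e^{-I}=1-(1-u^3)^{2/3}\ge\frac23u^3$. Jensen's inequality gives

$$\frac I{1-e^{-I}}-1=\frac1{e^I-1}\int_1^{e^I}\log x\,dx\le\log\frac{1+e^I}2.$$

Combining these estimates,

$$\varphi g'(\varphi)\le I+2(1-e^{-I})\le(1-e^{-I})\Big(3+\log\frac{1+e^I}2\Big).\tag{A.2}$$

Now put $\theta=\tanh w$, $\sigma_1=-1$ and $\sigma_2=1$. For $j=1,2$ let

$$P_j=g(s_j),\qquad k_j=3h(w)-\sigma_jw,\qquad p_j=\tfrac38e^{-k_j}.$$

Then $H=3h(w)+S$, where $e^S=1+\sum_jp_j(e^{P_j}-1)$. Define

$$d_j=p_j(e^{P_j}-1)e^{-S}\ge0,\qquad d=d_1+d_2=1-e^{-S}.$$

We have $\partial_{s_j}H=p_je^{P_j-S}g'(s_j)$ and $\partial_wH=3\theta+\sum_jd_j(\sigma_j-3\theta)$. Hence (A.2) gives

$$E\le3w\theta+\sum_jd_j\Big(3+\log\frac{1+e^{P_j}}2+\sigma_jw-3w\theta\Big).\tag{A.3}$$

Since $p_j(e^{P_j}-1)\le e^S-1$, Bernoulli's inequality gives

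$$\frac{1+e^{P_j}}2\le1+\frac43e^{k_j}(e^S-1)\le\exp\Big(\max(k_j,0)+\frac43S\Big).$$

We use the elementary inequalities

$$h(w)\le w\theta\le2h(w),\qquad\theta^2\le2h(w),\qquad|w|(1-|\theta|)\le|\theta|.$$

The first two hold because $\tanh$ is increasing and concave on $[0,\infty)$. The others follow from $2h(w)=-\log(1-\theta^2)$ and the power series of $\operatorname{artanh}$. They imply

$$\max(k_j,0)+\sigma_jw-3w\theta=\max(3h(w),\sigma_jw)-3w\theta\le|\theta|.$$

Substituting into (A.3) and using $d|\theta|\le\frac16d^2+\frac32\theta^2$, we obtain

$$E\le6h(w)+3d+\tfrac43dS+d|\theta|\le9h(w)+3d+\tfrac43dS+\tfrac16d^2.$$

Finally $S=\sum_{k\ge1}d^k/k$, so

$$3S-3d-\frac43dS=\sum_{k\ge2}\Big(\frac3k-\frac4{3(k-1)}\Big)d^k\ge\frac16d^2.$$

Therefore $E\le9h(w)+3S=3H$, which is (A.1). $\square$

## REFERENCES

[1] S. Acharyya, A. Banerjee and D. Boley, *Bregman divergences and triangle inequality*, Proc. SIAM International Conference on Data Mining, 2013.

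[2] R.J. Berman, S. Boucksom, P. Eyssidieux, V. Guedj and A. Zeriahi, *Kähler–Einstein metrics and the Kähler–Ricci flow on log Fano varieties*, J. Reine Angew. Math., 751, 27–89, 2019.

[3] S. Boucksom and M. Jonsson, *Measures of finite energy in pluripotential theory: a synthetic approach*, preprint, 2023.

[4] P. Brändén and J. Huh, *Lorentzian polynomials*, Ann. of Math., 192(3), 821–891, 2020.

[5] P. Chen, Y. Chen and M. Rao, *Metrics defined by Bregman divergences*, Commun. Math. Sci., 6(4), 915–926, 2008.

[6] C. Debin and F. Fillastre, *Hyperbolic geometry of shapes of convex bodies*, Groups Geom. Dyn., 16, 115–140, 2022.

[7] V.I. Diskant, *A generalization of Bonnesen's inequalities*, Soviet Math. Dokl., 14, 1728–1731, 1973.

[8] A. Figalli, F. Maggi and A. Pratelli, *A refined Brunn–Minkowski inequality for convex sets*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26, 2511–2519, 2009.

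[9] M. Fradelizi, M. Madiman and A. Zvavitch, *Sumset estimates in convex geometry*, Int. Math. Res. Not., 2024.

[10] J. Huh, *Combinatorics and Hodge theory*, Proc. International Congress of Mathematicians, 2022.

[11] I.Z. Ruzsa, *The Brunn–Minkowski inequality and nonconvex sets*, Geom. Dedicata, 67, 337–348, 1997.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

[13] S. Sra, *Positive definite matrices and the S-divergence*, Proc. Amer. Math. Soc., 144, 2787–2797, 2016.

[14] S. Sra, *Metrics induced by Jensen–Shannon and related divergences on positive definite matrices*, Linear Algebra Appl., 616, 125–138, 2021.

[15] D. Virosztek, *The metric property of the quantum Jensen–Shannon divergence*, Adv. Math., 380, 107595, 2021.

[16] T. Zhang, *Metric properties: from S-divergence to quantum Jensen divergence*, arXiv:2602.08164, 2026.
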